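# Linear-time All-Nearest-Neighbors without a Degree of Bichromaticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ram, Lee, March and Gray [1] stated that, given two cover trees, the bichromatic all-nearest-neighbors problem can be solved in $O(c_{\mathcal R}^{12}c_{\mathcal Q}^{4\kappa}N)$ time. Later corrections replaced the degree of bichromaticity $\kappa$ by imbalance terms that can be quadratic in $N$. We prove linear bounds whose only parameter is the expansion constant $c$ of the reference set together with any one query. Given cover trees on $m$ queries and $n$ references, we find all exact nearest neighbors in $O(c^5m+n)$ worst-case time, or in $O(c^2m+c^3n\log^2c)$ expected time. When work on the references alone is not charged, we show that the expected complexity is $\Theta(c^2m\log_c(c+n/m))$ for $n\ge c^2$.

## 1 Introduction

Nearest-neighbor classifiers and manifold learning methods need the neighbors of many points at once. We are given a *reference* set $\mathcal R$ of size $n$ and a *query* set $\mathcal Q$ of size $m$ in a metric space, and must find the $k$ nearest references of every query. We write $N=\max(m,n)$. As in [1], each set comes with its own cover tree, and we ask how much work remains.

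**Single-Tree Algorithms.** Karger & Ruhl [2] introduced the expansion constant and showed that one query takes logarithmic time when it is bounded. Navigating nets [3] and cover trees [4] are deterministic structures for the same task. Elkin & Kurlin documented gaps in the cover tree analysis [5] and repaired it [6]. Structures based on random samples appear in [7, 8, 9, 10]. Logarithmic query time gives $O(N\log N)$ for the whole batch.

**Dual-Tree Algorithms.** A dual-tree algorithm [11] shares work among nearby queries. The main theorem of Ram et al. [1] states the bound $O(c_{\mathcal R}^{12}c_{\mathcal Q}^{4\kappa}N)$. Here $c_{\mathcal R},c_{\mathcal Q}$ are the expansion constants of the two sets, and $\kappa$ measures the mismatch between the scales of their trees. The proof has a gap [5]. It also applies $c_{\mathcal R}$ to balls centered at queries, so it uses the parameter that we call $c$.

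Curtin et al. [12] made this parameter explicit and gave the bound $O(c_{\mathcal R}^4c^5(N+i_t+\theta))$, where $i_t$ and $\theta$ count missing and mismatched scales. Elkin & Kurlin [13] treated general $k$, with a factor $c^{O(1)}k\log k$ and another imbalance term. Neither bound is linear. On $\mathcal Q=\mathcal R=\{j,\ j+2^{-j-2}:1\le j\le N/2\}$, the constant $c$ is bounded, but the $j$-th pair splits only at scale $-j-2$, and both imbalance terms are $\Omega(N^2)$.

The closest linear-time results concern doubling metrics. Har-Peled & Mendel [14] extract a well-separated pair decomposition from a single net-tree. Chubet, Sheehy & Sheth [15] merge two greedy trees, and with Parikh [16] they approximate the Hausdorff distance from two such trees. These bounds involve an unspecified power of the doubling constant of all the points. In our setting $\mathcal Q$ need not be doubling.

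**Our Contribution.** We remove $\kappa$, $c_{\mathcal Q}$ and the imbalance terms, and we lower the exponent of $c$.

- **Deterministic bound:** A dual-tree traversal takes $O(c^5mk+\min\{n,\ c^5m\log(2+n/m)\})$ time (Theorem 3.1). The dependence on $m$ and $n$ is that of merging sorted lists [17].
- **Randomized bound:** An algorithm that is always correct takes $O(c^2mk+c^3n\log^2(ck))$ expected time, starting from the two trees alone (Theorem 4.1). In the setting of [1] this is $O(c^3N\log^2c)$.
- **Optimality:** After preprocessing the references, $O(c^2m(k+\log_c(c+n/m)))$ expected time suffices. For $k=1$, no separate preprocessing of the two sets can improve this (Theorem 5.1). No subquadratic bound holds in terms of $c_{\mathcal R}$, $c_{\mathcal Q}$ and $\kappa$ alone (Theorem 5.2).

We borrow several devices: candidate sets of radius proportional to the scale [3, 14], packing by volume [4, 12], neighbor lists on random samples [2, 7, 8, 10], and scanning a list out to twice the current distance [18]. The linear bounds come from a new way of charging the traversal (Lemmas 2.2 and 3.2) and from building the lists out of the cover tree in linear time (Lemma 4.2).

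**Outline.** Section 2 fixes notation and proves two counting lemmas. Sections 3 and 4 analyze the deterministic and randomized algorithms. Section 5 gives the lower bounds, and Section 6 says what remains open.

## 2 Cover Trees

A cover tree [4] on $\mathcal R$ has levels $C_i\subseteq\mathcal R$, indexed by scales $i\in\mathbb Z$. High levels consist of the root and low levels equal $\mathcal R$. The levels satisfy:

- (nesting) $C_i\subseteq C_{i-1}$;
- (covering) each point of $C_{i-1}$ has a parent in $C_i$ within distance $2^i$;
- (separation) distinct points of $C_i$ are more than $2^i$ apart.

A point of $C_i$ is thus its own child. The *cell* $L_i(r)$ of $r\in C_i$ is the set of its descendants. The cells of one level partition $\mathcal R$, and $L_i(r)$ lies within $2^{i+1}$ of $r$.

We write $D_j$ for the levels of the query tree and put $\ell(q)=\sup\{j:q\in D_j\}$, which is $\infty$ for the root. Distinct queries satisfy $d(q,q')>2^{\min(\ell(q),\ell(q'))}$.

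**Representations.** We use the explicit representation, in which chains of non-branching nodes are contracted. A stored node holds its branching scale, its children and, as in [1], the size of its cell. Children and cells can be listed in time proportional to their size. Distance evaluations, arithmetic and $\lfloor\log_2(\cdot)\rfloor$ take unit time.

The $k$ neighbors are reported unsorted, with ties broken arbitrarily. We assume $2\le k\le n$, since the case $k=1$ reduces to $k=2$.

**Structural properties.** The expansion constant of a finite set is the least number $c\ge2$ such that doubling the radius of any closed ball centered in the set multiplies the number of its points by at most $c$ [2].

**Definition 2.1** (following [12]). *Throughout, $c$ is an upper bound on the expansion constants of $\mathcal R$ and of each set $\mathcal R\cup\{q\}$, $q\in\mathcal Q$.*

For the upper bounds we round $c$ up to a power of two. Let
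$$B(p,t)=\{r\in\mathcal R:d(p,r)\le t\},\qquad V(p,t)=|B(p,t)|,\qquad W(p,t)=1+V(p,t).$$
Then $W(p,2t)\le cW(p,t)$ for all $p\in\mathcal Q\cup\mathcal R$. The same holds for $V$ when $p\in\mathcal R$.

Let $\rho_K(p)$ be the $K$-th smallest distance from $p$ to $\mathcal R$, or $\infty$ if $K>n$. It is positive for $K\ge2$, and $t<\rho_K(p)$ exactly when $W(p,t)\le K$. Hence, for $p,p'\in\mathcal Q\cup\mathcal R$,
$$\rho_{cK}(p)\ge2\rho_K(p),\qquad \rho_K(p)\le\rho_K(p')+d(p,p').\tag{1}$$

**Lemma 2.1.** *(Packing bound) Let $p$ be any point and $Y\subseteq C_i\cap B(p,A2^i)$. Then $|Y|\le c^{\lceil\log_2(4A+1)\rceil}$. For $A=7$ we also have*
$$|Y|-1\le2c^5\ln\frac{W(p,2^{i+3})}{W(p,2^{i-5})}.$$

*Proof.* The balls $B(y,2^{i-1})$, $y\in Y$, are disjoint. They lie in $B(p,(A+\frac12)2^i)$, which lies in every $B(y,(4A+1)2^{i-1})$. So each holds at least a $c^{-\lceil\log_2(4A+1)\rceil}$ fraction of $B(p,(A+\frac12)2^i)$. This proves the first claim.

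For the second, use the disjoint balls $B(y,\frac{15}{32}2^i)$. They lie in $B(p,2^{i+3})\subseteq B(y,15\cdot2^i)$, so each has at least $W(p,2^{i+3})/(2c^5)$ points. At most one $y$ is within $2^{i-1}$ of $p$, and the balls of the others miss $B(p,2^{i-5})$. Thus $|Y|-1\le2c^5(1-1/u)\le 2c^5\ln u$, where $u$ is the ratio in the statement. □

The next lemma says that few queries have many references within their own scale, whatever the shape of the query tree.

**Lemma 2.2.** *(Scale bound) For an integer $t\ge2c^2$, at most $2c^2n/t$ queries satisfy $V(q,2^{\ell(q)})\ge t$. For any set $\mathcal Q'$ of at most $g$ queries,*
$$\sum_{q\in\mathcal Q'}\ln W(q,2^{\ell(q)})=O(g\log(c+n/g)).$$

*Proof.* Each query counted in the first claim has a finite radius $s_q=\rho_t(q)\le2^{\ell(q)}$. We show that the balls $B(q,s_q/4)$ are disjoint. Suppose that two of them meet, with $s_{q'}\le s_q$. By (1),
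$$4d(q,q')\le s_q+s_{q'}\le2s_{q'}+d(q,q').$$
So $d(q,q')\le s_{q'}\le2^{\min(\ell(q),\ell(q'))}$, contradicting separation. Each ball holds at least $t/c^2-1\ge t/(2c^2)$ references, which gives the first claim.

For the second, use $\ln(1+V)\le\sum_{t=1}^V1/t$ and put $T=\lceil2c^2(1+n/g)\rceil$. The sum is at most $g(1+\ln T)+\sum_{t>T}2c^2n/t^2\le g(2+\ln T)$. □

## 3 Runtime Analysis of Deterministic All-Nearest-Neighbors

The factor $c_{\mathcal Q}^{4\kappa}$ in [1] counts the copies of a reference node made when the query tree branches. We instead charge each query for its first eight scales in the traversal. Queries that have survived longer are so far apart that their candidates are disjoint.

**Definition 3.1.** *A **step** is a pair $(q,i)$ with $q\in D_{i-4}$. Its parent is $(q^+,i+1)$, where $q^+\in D_{i-3}$ is the parent of $q$. The queries **below** it are the descendants of the node $q\in D_{i-4}$. Put*
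$$Z(q,i)=C_i\cap B(q,\tfrac52 2^i),\qquad U(q,i)=\bigcup_{r\in Z(q,i)}L_i(r),$$
*and let $Y(q,i)\subseteq C_i$ be the set of children of $Z(q^+,i+1)$. The step is **live** if $|U(q,i)|\ge k$. It is **idle** if it is live, has no sibling, and $|Y(q,i)|=1$.*

A query $p$ is below exactly one step of each scale $j$. We denote the sets of that step by $Z_j(p)$ and $U_j(p)$.

Algorithm 1 starts at a scale so high that both trees are at their roots and $Z$ consists of the reference root. All higher steps have the same $Z$.

---

**Algorithm 1** Deterministic dual-tree search

**Traverse**$(q,i,Z)$

1. If $|Z|=1$, lower $i$ to the last of the consecutive idle steps that follow, if there are any.
2. Let $Y$ be the set of children of $Z$ in $C_{i-1}$.
3. For each child $q'\in D_{i-5}$ of $q$, let $Z'=\{r\in Y:d(q',r)\le\frac52 2^{i-1}\}$.
   - If $\sum_{r\in Z'}|L_{i-1}(r)|\ge k$, call **Traverse**$(q',i-1,Z')$.
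   - Otherwise, for each query $p$ below $(q',i-1)$, set $i(p)=i$ and save pointers to $Z_i(p),\dots,Z_{i+4}(p)$.

**Finish**$(p)$, called for every query

4. For $j=i(p),\dots,i(p)+4$: if $U_j(p)$ has at least $k$ points within $\frac38 2^j$ of $p$, return the $k$ nearest of them.

---

**Lemma 3.1.** *Algorithm 1 is correct, and **Finish** takes $O(c^5k)$ time per query. Moreover,*
$$B(p,\tfrac38 2^j)\subseteq U_j(p)\subseteq B(p,5\cdot2^j),\tag{2}$$
$$\tfrac3{16}2^{i(p)}<\rho_k(p)\le5\cdot2^{i(p)}.\tag{3}$$

*Proof.* The parent of a point of $Z(q,i)$ is within $(2+\frac52+\frac18)2^i\le\frac52 2^{i+1}$ of $q^+$. So $Z(q,i)\subseteq Y(q,i)$, and the algorithm computes the sets $Z$ correctly.

A query below $(q,j)$ is within $\frac18 2^j$ of $q$, and cells of scale $j$ have radius at most $2\cdot2^j$. This gives (2). At low enough scales $|U_j(p)|\le1<k$, so $i(p)$ is defined. Applying (2) to the last live step of $p$ and to the step after it gives (3).

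By (2), the test in Line 4 succeeds exactly when $\rho_k(p)\le\frac38 2^j$, and then the output is correct. By (3), it succeeds at $j=i(p)+4$ at the latest. At the first success we have $\rho_k(p)>\frac3{16}2^j$, so
$$5\cdot2^j<32\rho_k(p)\le\rho_{c^5k}(p).$$
Each of the at most five sets scanned therefore has fewer than $c^5k$ points. Linear-time selection extracts the answer. □

**Lemma 3.2.** *Let $\mathcal Q'$ be the set of queries $q$ for which **Traverse** reaches some step $(q,i)$, live or not. If $|\mathcal Q'|\le g$, the traversal takes time*
$$O\big(m+c^5g+\min\{n,\ c^5g\log(c+n/g)\}\big).$$

*Proof.* During a run of idle steps, $Z$ is a fixed singleton $\{r\}$. The run ends when the query node branches, when the node of $r$ branches, or when $\frac52 2^i$ falls below $d(q,r)$. Each of these scales is available in constant time, so Line 1 takes constant time.

We store each run as one record and link each record to its predecessor. Saving the pointers then costs $O(m)$ in total. The remaining cost is proportional to the sum of $|Y(q,i)|$ over the non-idle steps reached.

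A non-idle step with $|Y|=1$ is not live or has a sibling. There are at most $g$ steps of the first kind, one per point of $\mathcal Q'$. There are at most $2g$ of the second, since a branching into $b$ steps introduces $b-1$ new points of $\mathcal Q'$. It therefore suffices to bound $\sum(|Y(q,i)|-1)$.

We have $Y(q,i)\subseteq C_i\cap B(q^+,7\cdot2^i)$, so $|Y(q,i)|\le c^5$ by Lemma 2.1. Call a step *late* if $i\le\ell(q)-4$. Every step has $i\le\ell(q)+4$, so at most $8g$ steps are not late. They contribute $O(c^5g)$.

In a late step $q^+=q$. We bound the contribution of late steps in two ways.

First, fix $i$. The queries of the late steps of scale $i$ belong to $D_{i+4}$ and are more than $16\cdot2^i$ apart. Their sets $Y$ are therefore disjoint. Each set has diameter at most $14\cdot2^i$, so it contains at most one point of $C_{i+4}$. Summing over scales,
$$\sum_{\text{late}}(|Y(q,i)|-1)\le\sum_i|C_i\setminus C_{i+4}|\le4n.$$

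Second, fix $q$. The logarithms in Lemma 2.1 telescope over $i\le\ell(q)-4$, so the late steps of $q$ contribute at most $16c^5\ln W(q,2^{\ell(q)})$. By Lemma 2.2, the sum over $\mathcal Q'$ is $O(c^5g\log(c+n/g))$. □

**Theorem 3.1.** *Given any cover trees on $\mathcal Q$ and $\mathcal R$, Algorithm 1 finds the $k$ nearest references of every query, without knowing $c$, in time*
$$O\big(c^5mk+\min\{n,\ c^5m\log(2+n/m)\}\big).$$

*Proof.* Apply Lemmas 3.1 and 3.2 with $g=m$. If $n\le cm$, the minimum in Lemma 3.2 is absorbed by $c^5m$. Otherwise $\log(c+n/m)=O(\log(2+n/m))$. □

**Corollary 3.1.** *Given a cover tree on $N$ points with expansion constant $c$, the nearest other point of every point can be found in $O(c^5N)$ time.*

*Proof.* Take $\mathcal Q=\mathcal R$ and $k=2$. □

The corresponding bound stated in [1] is $O(c^{16}N)$.

## 4 Runtime Analysis of Randomized All-Nearest-Neighbors

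To avoid paying $c^5$ per query, we stop the traversal while the sets $U$ still hold a large power of $c$ points. The traversal then takes $O(m+n)$ time with an absolute constant. Neighbor lists on random samples complete the search.

### 4.1 A Truncated Traversal

**Lemma 4.1.** *Let $M\ge c^{16}$ be a power of two. After a deterministic computation taking time $O(m+c^{15}(n/M)\log M)$, which is $O(m+n)$, the following hold for every query $p$.*

*(a) A reference $x_p$ with $V(p,42\,d(p,x_p))<c^{10}M$ is known.*

*(b) The $\min(M,n)$ nearest references of $p$ can be found on demand in $O(cM)$ time.*

*Proof.* If $M>n$, take any $x_p$ and scan $\mathcal R$ for (b). Otherwise run **Traverse** with $k=M$.

A non-root $q\in\mathcal Q'$ first appears at scale $\ell(q)+4$, and it lies below a live step of scale $\ell(q)+5$. By (2), $\rho_M(q)\le2^{\ell(q)+8}$. By (1), $V(q,2^{\ell(q)})\ge M/c^8$, which also holds for the root. Lemma 2.2 gives $|\mathcal Q'|\le2c^{10}n/M$, and Lemma 3.2 gives the running time.

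Write $i=i(p)$ and $\rho=\rho_M(p)$. For (a), take any $x_p\in Z_i(p)$. By (3), $d(p,x_p)\le\frac{21}8 2^i<14\rho$. Hence $42\,d(p,x_p)<2^{10}\rho\le\rho_{c^{10}M}(p)$.

For (b), list the descendants of $Z_{i+4}(p)$ in $C_{i-6}$. By (2) and (3), their cells cover $B(p,\rho)$, and they lie within $5120\cdot2^{i-6}$ of $p$. There are at most $c^{15}$ of them by Lemma 2.1, so we can sort them by distance from $p$ in $O(M)$ time. Their cells have radius at most $\eta=2^{i-5}$, and $4\eta<\rho$.

Let $\tau$ be the least number such that the listed cells with centers within $\tau$ of $p$ hold at least $M$ points. Then $|\tau-\rho|\le\eta$. Scan the listed cells with centers within $\tau+2\eta$ of $p$. They cover $B(p,\rho)$. They also lie within $\rho+4\eta<2\rho\le\rho_{cM}(p)$ of $p$, so they hold fewer than $cM$ points. □

### 4.2 Neighbor Lists from the Reference Tree

Fix a power of two $M\ge c^{16}k$. Define $I$ by $2^I=c^{10}M$, let $\alpha$ be the power of two in $[4I,8I)$, and put $K_i=\alpha c^22^i$. Let $S_0=\mathcal R$, and obtain $S_{i+1}$ by keeping each point of $S_i$ independently with probability $\frac12$.

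For $0\le i\le I$ and $z\in S_i$, the *index* stores
$$\sigma_i(z)=\rho_{K_i}(z),\qquad \Lambda_i(z)=\{r\in\mathcal R:d(z,r)<\sigma_i(z)\},$$
together with the sublist $\Lambda_i(z)\cap S_i$. Note that $|\Lambda_i(z)|<K_i$.

By repeated selection, we arrange each list in linear time so that, for every $j$, its $2^j$ points nearest to $z$ come first. The members within a given distance of $z$ can then be listed in time proportional to one plus their number.

For $x\in\mathcal R$, the index also stores $\pi(x)$. This is the nearest $z\in S_I$ with $x\in\Lambda_I(z)$, if there is one.

**Lemma 4.2.** *The index can be built from the reference tree in $O(c^3n\log^2M)$ expected time.*

*Proof.* We treat $i=I,\dots,0$ in turn and write $K=K_i$. We show that each $z\in S_i$ costs $O(cK)$ in expectation, apart from $O(\alpha c^2n)$ expected shared work per level. Since $\mathbb E|S_i|=n2^{-i}$, the total is $O(\alpha c^3nI)$, as required. One more pass over the lists of level $I$ computes $\pi$.

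If $cK>n$, scan $\mathcal R$. If $K\ge c^{16}$, use Lemma 4.1(b) with $\mathcal Q=\mathcal R$ and parameter $K$.

In the remaining case, $i'=i+\log_2c$ is at most $I$, and $K_{i'}=cK\le n$. Say that $w\in S_{i'}$ *serves* $z$ if $3d(z,w)\le\rho_{cK}(w)$. This implies $z\in\Lambda_{i'}(w)$. So one pass over the lists of level $i'$, whose expected total length is at most $\alpha c^2n$, finds a server for every point that has one.

Suppose $w$ serves $z$, and let $h=\rho_{cK}(w)-d(z,w)$. The list $\Lambda_{i'}(w)$ contains every reference at distance less than $h$ from $z$. By (1),
$$\rho_K(z)\le\tfrac12\rho_{cK}(z)\le\tfrac12\big(\rho_{cK}(w)+d(z,w)\big)\le h.$$
So $\Lambda_i(z)\subseteq\Lambda_{i'}(w)$. Also, $\sigma_i(z)$ is the minimum of $h$ and the $K$-th smallest distance from $z$ to that list, the latter being $\infty$ if the list is too short. Both $\sigma_i(z)$ and $\Lambda_i(z)$ are found in $O(cK)$ time.

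For an unserved $z$, use Lemma 4.1(b) with $\mathcal Q=\mathcal R$ and parameter $c^{16}$, at cost $O(c^{17})$. To bound the probability of this, suppose that some $w\in S_{i'}$ is among the $K/c=\alpha2^{i'}$ nearest references of $z$. Then
$$4d(z,w)\le\rho_{cK}(z)\le\rho_{cK}(w)+d(z,w),$$
so $w$ serves $z$. Hence, given $z\in S_i$, it is unserved with probability at most $e^{-\alpha}\le c^{-17}$. □

### 4.3 Answering the Queries

We run the computation of Lemma 4.1 once, on $\mathcal Q$ with parameter $M$. We then apply Algorithm 2 to each query. To *fall back* means to answer the query by Lemma 4.1(b) and stop. Put $i_0=\lceil\log_2k\rceil$ and $d(q,\emptyset)=\infty$.

---

**Algorithm 2** Completing the search for a query $q$

1. Set $z=\pi(x_q)$. If it is undefined and $S_I\ne\emptyset$, fall back.
2. For $i=I,\dots,i_0$:
   - If $z$ is undefined, scan $S_i$ and let $z$ be its point nearest to $q$, if any.
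   - Otherwise, if $2d(q,z)<\sigma_i(z)$, replace $z$ by the point of $S_i\cap B(z,2d(q,z))$ nearest to $q$.
   - Otherwise fall back.
3. If $z$ is undefined, answer by scanning $\mathcal R$.
4. Otherwise examine prefixes of $\Lambda_{i_0}(z)$ of lengths $1,2,4,\dots$, ending with the whole list. Let $h$ be the largest distance from $z$ in the prefix, or $\sigma_{i_0}(z)$ for the whole list. Once the prefix has $k$ points at distance less than $h-d(q,z)$ from $q$, return its $k$ points nearest to $q$. If this never happens, fall back.

---

The output is always correct, because the prefix in Line 4 contains every reference at distance less than $h-d(q,z)$ from $q$. By the triangle inequality, a completed round $i$ of Line 2 leaves $z$ at a nearest point of $S_i$ to $q$. It leaves $z$ undefined only if $S_i=\emptyset$.

**Lemma 4.3.** *For a query $q$, let $X_i=|S_i\cap B(q,\frac72d(q,S_{i+1}))|$. Then $\sum_{i=0}^I\mathbb E(1+X_i)=O(c^2\log_cM)$.*

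*Proof.* Abbreviate $W(q,s)$ to $W(s)$, and let $s$ range over the numbers $2^{j/6}$, $j\in\mathbb Z$.

Consider a point counted by $X_i$ at distance $t>0$ from $q$. Since $\frac87>2^{1/6}$, some $s$ lies in $[t/4,2t/7)$. This $s$ satisfies $s<t\le4s$ and $s<d(q,S_{i+1})$. Thus
$$X_i\le1+\sum_s\mathbf 1[S_{i+1}\cap B(q,s)=\emptyset]\cdot\big|S_i\cap(B(q,4s)\setminus B(q,s))\big|.$$
The two factors of a term depend on disjoint sets of references. The expectation of the term is therefore at most $2e^{-W(s)2^{-i-1}}\,2^{-i}(W(4s)-W(s))$.

With $T=2^{I+2}$ we have
$$\sum_{i=0}^I2^{-i}e^{-W(s)2^{-i-1}}\le e^{-W(s)/T}\sum_{i\ge0}2^{-i}e^{-W(s)2^{-i-2}}=O\!\left(\frac{e^{-W(s)/T}}{W(s)}\right).$$
Let $u_s=W(4s)/W(s)\in[1,c^2]$. Concavity of the logarithm gives $u_s-1\le\frac{c^2}{2\ln c}\ln u_s$. Hence
$$\sum_{i=0}^I\mathbb E X_i\le I+1+O\!\left(\frac{c^2}{\ln c}\right)\sum_se^{-W(s)/T}\ln u_s.$$

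The values $s$ form twelve geometric progressions of ratio $4$. Telescoping along each gives $\sum_{s:W(s)\le v}\ln u_s\le12\ln(c^2v)$ for every $v\ge1$. Grouping terms by $j=\lceil W(s)/T\rceil$, we get
$$\sum_se^{-W(s)/T}\ln u_s\le\sum_{j\ge1}12e^{1-j}\ln(c^2jT)=O(I).$$
The lemma follows since $I=O(\log M)$. □

**Lemma 4.4.** *Algorithm 2 takes $O(c^2(k+\log_cM))$ expected time for each fixed query.*

*Proof.* Write $x=x_q$, which does not depend on the samples. Let $\mathcal E$ be the event that
$$d(x,S_I)\le\rho_{\alpha2^I}(x)\quad\text{and}\quad d(q,S_{i+1})\le\rho_{\alpha2^i}(q)\ \text{ for }0\le i\le I.$$
A condition with an infinite right side holds trivially. Any other fails only if a sample of rate at least $2^{-i-1}$ misses $\alpha2^i$ fixed references. So $\mathcal E$ fails with probability at most $(I+2)e^{-2I}$.

*No fallback occurs on $\mathcal E$.* Suppose $S_I\neq\emptyset$, and let $w$ be a nearest point of $S_I$ to $x$. By (1),
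$$\sigma_I(w)\ge4\rho_{\alpha2^I}(x)-d(x,w)>d(x,w).$$
So $\pi(x)$ is defined and is a nearest point of $S_I$ to $x$. Consequently
$$d(q,\pi(x))\le d(q,S_I)+2d(q,x).\tag{4}$$

Consider a round $i$ that starts with $z$ defined, and let $\rho=\rho_{\alpha2^i}(q)$. If $\rho=\infty$, then $\sigma_i(z)=\infty$ and the test passes. Otherwise $d(q,z)\le\frac{22}{21}\rho$. For $i<I$ this follows from $\mathcal E$, and for $i=I$ from $\mathcal E$, (4) and Lemma 4.1(a). By (1), $\sigma_i(z)\ge4\rho-d(q,z)>2d(q,z)$, so the test passes.

In Line 4, both $d(q,z)$ and $\rho_k(q)$ are at most $\rho_{\alpha2^{i_0}}(q)$. The same estimate gives $\sigma_{i_0}(z)>\rho_k(q)+d(q,z)$, so Line 4 succeeds.

*Cost of Line 2 on $\mathcal E$.* A round $i<I$ costs $O(1+X_i)$, because $B(z,2d(q,z))\subseteq B(q,3d(q,S_{i+1}))$. By (4), the ball listed in round $I$ lies within distance
$$3d(q,S_I)+6d(q,x)\le\max\{\tfrac72d(q,S_I),\ 42\,d(q,x)\}$$
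of $q$. That round therefore costs $O(1+X_I+|S_I\cap B(q,42\,d(q,x))|)$. The last term has expectation below $1$ by Lemma 4.1(a). Lemma 4.3 bounds the rest.

*Cost of Lines 3 and 4 on $\mathcal E$.* Order $\mathcal R$ by distance from $q$. Let $J$ be the position of the first point of $S_{i_0}$, or $n+1$ if there is none. Put $t=\max(k,J)$, so that $\mathbb Et\le k+2^{i_0}\le3k$.

If $J=n+1$, Line 3 costs $O(t)$. Otherwise Line 4 stops once $h>\rho_k(q)+d(q,z)$, so its cost is
$$O\big(V(q,\rho_k(q)+2d(q,z))\big)=O\big(V(q,3\rho_t(q))\big)=O(c^2t).$$

*Cost outside $\mathcal E$.* A full scan of $S_i$ happens only when $S_{i+1}=\emptyset$, and a full scan of $\mathcal R$ only when $J=n+1$. These scans cost $O(1+X_i)$ and $O(t)$ whether or not $\mathcal E$ holds. All other work, including a fallback, is $O(K_I)=O(I4^I)$. Its product with $(I+2)e^{-2I}$ is $O(1)$. □

**Theorem 4.1.** *Given any cover trees on $\mathcal Q$ and $\mathcal R$, the exact $k$ nearest references of every query can be found within either of the following bounds.*

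*(a) The total expected time is $O(c^2mk+c^3n\log^2(ck))$. The value of $c$ need not be known.*

*(b) An index depending only on $\mathcal R$, $c$, $k$ and $m$ is built in $O(c^3n\log^2(ck+n/m))$ expected time. The remaining expected time is $O(c^2m(k+\log_c(c+n/m)))$.*

*Proof.* By Lemma 4.2, the index costs $O(c^3n\log^2M)$. By Lemmas 4.1 and 4.4, the rest costs
$$O\big(c^2m(k+\log_cM)+c^{15}(n/M)\log M\big).$$
For (a), let $M$ be the least power of two that is at least $c^{16}k$. The last term is then $O(n)$. For (b), use $c^{16}k\lceil n/m\rceil$ instead. The last term is then at most $(m/c)\log M=O(m\log_cM)$.

It remains to remove the knowledge of $c$ in (a). With a wrong guess, the procedure of Lemma 4.1(b) is still exact, and each list still contains all references closer than its stored radius. Any output is therefore correct.

Try the guesses $2,4,8,\dots$ with fresh samples. Abandon a trial after $100$ times the expected-time bound for its guess. These time limits grow geometrically, by a factor of at most $32$ per trial. By Markov's inequality, a trial with a valid guess is abandoned with probability at most $1/100$. The expected total is thus within a constant factor of the bound. □

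## 5 Lower Bounds

In this section an algorithm knows all distances within $\mathcal Q$ and within $\mathcal R$ for free, so it may preprocess each set arbitrarily. It learns a query–reference distance only by evaluating it. It must find all nearest neighbors with probability at least $2/3$.

**Theorem 5.1.** *Let $c\ge7$, $n\ge c^2$ and $m\ge1$. Every such algorithm evaluates $\Omega(c^2m\log_c(c+n/m))$ distances in expectation on some instance that satisfies Definition 2.1 and has $m$ queries and between $n/2$ and $n$ references.*

*Proof.* Let $a=\lfloor c\rfloor-2$. Take an alphabet $\Sigma$ of $a$ *hubs* and $A=a^2$ *leaves*, so that $|\Sigma|=\beta=a^2+a$. The distance $\delta$ between distinct symbols is $1$ for two hubs, $2$ for a hub and a leaf, and $4$ for two leaves.

Let $H=\max(1,\lfloor\log_\beta(n/m)\rfloor)$. A reference is a pair $(u,w)$, consisting of a *block* $1\le u\le\lfloor n/\beta^H\rfloor$ and a word $w\in\Sigma^H$. Points in different blocks are at distance $8|u-u'|$. Within a block the distance is $8^{1-j}\delta(w_j,w'_j)$, where $j$ is the first position at which the words differ.

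Assign the queries to fixed blocks. If $H\ge2$ there are at least $m$ blocks, and we use distinct ones. Each query $q$ has a *target* $y_q$ in its block, whose $H$ symbols are independent uniform leaves. The word of $q$ is that of $y_q$ with its last symbol replaced by a new symbol. This symbol is at distance $\frac32$ from the leaf it replaces, $4$ from other leaves, $2$ from hubs, and $3$ from other new symbols.

The enlarged alphabet is a metric space. A triangle containing a hub has sides $(1,1,1)$, or $(2,2,x)$ with $x\le4$. Every other triangle has sides in $\{\frac32,3,4\}$, and if two sides equal $\frac32$ then the third is $3$. The distance between points is also a metric, since a difference in the block or in one position outweighs all later differences. The target is the unique nearest neighbor of its query, and the distances within $\mathcal Q$ do not depend on the targets.

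Next we bound the expansion. Distances between references within a block are powers of two. At radii $\frac12,1,2,4$, the balls of $\Sigma$ have sizes $1,1,a+1,\beta$ around a leaf and $1,a,\beta,\beta$ around a hub. So doubling a radius below $4$ multiplies a ball of $\mathcal R$ by at most $a+1$. For larger radii the factor is at most $3$.

The query $q$ has the same distance as $y_q$ to every other reference. So each ball of $\mathcal R\cup\{q\}$ has the size of the corresponding ball of $\mathcal R$, or one more, where $y_q$ stands in for $q$ as a center. The expansion constant is thus at most $a+2\le c$.

There are $\nu=mH$ hidden symbols. An evaluation can be simulated by tests of the form "is this hidden symbol equal to this leaf?", proceeding along the word and receiving at most one negative answer.

Fix the coins of the algorithm, and consider an input that it solves with at most $T$ evaluations. Record the answers to the tests, omitting tests of symbols already confirmed. Then append tests confirming the remaining symbols of the output. The record has $\nu$ positive answers and at most $T$ negative ones, ends with a positive answer, and determines the input. So at most $\binom{T+\nu}{\nu}$ inputs are solved in this way.

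For $T=\lfloor\nu A/20\rfloor$, since $A\ge25$, the fraction of such inputs is at most
$$A^{-\nu}\binom{T+\nu}{\nu}\le\left(\frac e{20}+\frac eA\right)^\nu<\frac14.$$
The algorithm therefore makes more than $T$ evaluations with probability at least $\frac23-\frac14$. Finally, $\nu A=\Omega(c^2m\log_c(c+n/m))$. □

The same count shows that some hypothesis must link the queries to the references.

**Theorem 5.2.** *Every such algorithm evaluates $\Omega(N^2)$ distances in expectation on some instance in which $\mathcal Q$ and $\mathcal R$ are both isometric to $\{1,\dots,N\}$.*

*Proof.* Put each query at distance $N-1$ from an independent uniform reference, and at distance $N$ from all other references. This is a metric. For $N\ge25$, apply the preceding count with $\nu=A=N$. □

Here $c_{\mathcal Q},c_{\mathcal R}\le3$, and the two trees can be identical, the situation to which [1] assigns $\kappa=1$. So in general metric spaces, the constant $c_{\mathcal R}$ in that paper's bound has to be read as including the query, as in Definition 2.1.

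## 6 Conclusions

Two cover trees suffice to solve the exact bichromatic all-nearest-neighbors problem in linear time when $c$ is bounded. No assumption is needed on the relative scales of the sets, the balance of the trees, or the expansion of the query set. For $k=1$, once the references are preprocessed, our expected running time is optimal in $m$, $n$ and $c$ simultaneously.

A gap remains when $m=n$ and all work beyond building the two trees is charged. The best exponent of $c$ then lies between $2$ and $3$ for randomized algorithms, up to logarithmic factors in $c$, and between $2$ and $5$ for deterministic ones. We have not determined either exponent.
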